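\documentclass[conference,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\SL}{\mathsf{S}_{\mathrm{L}}}
\newcommand{\Mstar}{\mathsf{M}^{\star}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of the Courtade--Halford Formula\\ for Linear Secret Key Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n\geq 2$ clients hold subsets of a collection of independent, uniformly distributed messages from a finite field $\F$, and wish to agree on $\tau\geq1$ secret field elements by broadcasting $\F$-linear combinations. Courtade and Halford showed that, if $|\F|>n$, the least number of broadcasts is $\varrho_\tau-\tau$. Here $\varrho_\tau$ is the least number of messages whose sets of holders form an inherently $\tau$-connected hypergraph.

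We give a short, self-contained proof by elementary linear algebra, valid whenever $|\F|\geq n-1$. The upper bound comes from counting dimensions in a greedy protocol, and the lower bound from expanding a determinant. The proof uses no integer programming, submodular optimization, network coding theorem or tree-packing theorem.
\end{abstract}

\section{Introduction}

This paper concerns the amount of public communication that a group of clients needs in order to turn partially shared messages into secret keys (SKs). We revisit the formula of Courtade and Halford \cite{CH}, which determines this amount for linear protocols, and prove it from first principles.

The link between secrecy and omniscience, in which every terminal learns all of the data, goes back to Csisz\'ar and Narayan \cite{CN}. El Rouayheb \emph{et al.}\ \cite{ESS} posed a one-shot omniscience problem, known as coded cooperative data exchange (CCDE). Its optimal number of transmissions is the value of an integer linear program (ILP), which can be solved by submodular optimization and attained by linear network coding \cite{CW,Mil,Chan11,Ding}.

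Courtade and Halford built on this theory. Viewing each message as a hyperedge on the clients that hold it, they showed that generating $\tau$ SKs takes exactly $\varrho_\tau(H)-\tau$ linear transmissions, where $\varrho_\tau(H)$ is a connectivity parameter of the resulting hypergraph \cite[Theorem 11]{CH}.\footnote{Theorem and lemma numbers refer to the July 2014 arXiv version of \cite{CH}.} Their proof deletes messages one at a time until a critical subfamily is reached, and then translates criticality into connectivity. It imports the omniscience and secrecy theorems of \cite{CW}, a partition property of optimal solutions to the ILP, and the tree-packing theorem of Nash-Williams \cite{NW} and Tutte \cite{Tutte}.

The closest later work is that of Chan \emph{et al.}\ \cite{CKVZ}, who treated keys of maximum length for general finite linear sources. They also reduce the source repeatedly, and they draw on the known solution of the omniscience problem. For that problem, Li and Gastpar \cite{LG} gave a different construction, which first selects the supports of the transmissions by a merging algorithm and then obtains coefficients through Hall's theorem. The asymptotic analog of the formula, with no linearity assumption, is due to Chan \cite{Chan19}.

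\subsection*{Our Contributions}

We prove the formula for all $n\geq2$ and $\tau\geq1$, with arbitrary decoding functions, and without any of the imported results above. The field hypothesis is $|\F|\geq n-1$, slightly weaker than the hypothesis $|\F|>n$ in \cite{CH}. Two observations account for the simplification.

First, we never decide in advance how often each client will transmit. After $s$ transmissions, any client that knows more than $s+\tau$ independent combinations may broadcast a generic one. When no client is eligible, we group the clients that have identical knowledge. A single dimension count shows that either all clients are omniscient or these groups violate the connectivity hypothesis. Second, the kernel of an omniscience protocol yields the required spanning trees directly, so no tree-packing theorem is needed.

Several ingredients are borrowed. Letting well-informed clients send random combinations is the idea of Sprintson \emph{et al.}\ \cite{SSBE}. Groups of equally informed parties appear in the protocol of Tyagi and Watanabe \cite{TW}, and the connection between generic vectors and partition formulas goes back to Lov\'asz \cite{Lov}. Our passage to a small field is of a kind familiar in network coding \cite{Jaggi,HKM}. Lemma \ref{lem:partition} is an argument from \cite{CH}. Lemma \ref{lem:restrict} performs the deletions of \cite[Lemma 3]{CH} in one step, in the spirit of the common-function argument in \cite{CKVZ}. Extracting trees from a Laplace expansion is a technique from rigidity theory \cite{WW,Whiteley}. What we contribute is the stopping rule with its count, the passage from a protocol to a matrix that exposes the trees, and the resulting short proof.

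Section \ref{sec:model} fixes the model. Section \ref{sec:main} states and proves the formula. Section \ref{sec:cons} derives its other forms and the accompanying hardness result, and Section \ref{sec:conc} concludes.

\section{System Model and Preliminaries}\label{sec:model}

We write $[m]=\{1,\dots,m\}$, and $\langle\cdot\rangle$ for linear span. Parts of a partition are nonempty, and the minimum of the empty set is $\infty$.

\subsection{System Model}

There are $n\geq 2$ clients, identified with the elements of $[n]$. The message vector $X=(X_1,\dots,X_m)^T$ is uniform on $\F^m$, where $\F$ is a finite field. Client $j$ holds the messages indexed by $\cI_j\subseteq[m]$, and every message has at least one holder. For $\cS\subseteq[n]$, put $\cI_\cS=\bigcup_{j\in\cS}\cI_j$. The network is described by the hypergraph $H=([n],\cE)$ with $\cE=[m]$, in which the edge $e$ consists of the holders of $X_e$. Repeated edges are allowed.

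\begin{definition}[\cite{CH}]
A multigraph is \emph{induced} by $H$ if it is obtained by replacing each hyperedge $e$ with a connected simple graph $G_e$ on the vertices of $e$, edges of different $G_e$ being kept distinct. We call $H$ \emph{inherently $\tau$-connected} if each induced multigraph has $\tau$ edge-disjoint spanning trees. Finally, $\varrho_\tau(H)$ is the least size of a set $\cE'\subseteq\cE$ for which $([n],\cE')$ is inherently $\tau$-connected.
\end{definition}

\subsection{Linear Protocols for Secret Keys}

In each round of a protocol, a predetermined client broadcasts one element of $\F$, computed from its messages and the earlier broadcasts. The protocol \emph{generates $\tau$ SKs} if there is a random variable, uniform on $\F^\tau$ and independent of the transcript, that every client can compute with probability one from its messages and the transcript. The protocol is \emph{linear} if its transcript is $AX$ for a fixed matrix $A$ over $\F$. The functions used to compute the key need not be linear. Let $\SL^{(\tau)}(H)$ be the least number of rounds in a linear protocol that generates $\tau$ SKs.

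Let $U_j$ and $U_\cS$ be the spaces of vectors supported on $\cI_j$ and $\cI_\cS$. Call a matrix \emph{local} if each of its rows lies in some $U_j$. Every local matrix defines a protocol. Conversely, suppose client $j$ sends the $k$th row $a_k$ of a linear protocol. Then $a_k$ annihilates every vector that this client cannot yet distinguish from $0$, so $a_k\in U_j+\langle a_1,\dots,a_{k-1}\rangle$. Subtracting combinations of earlier rows therefore makes the matrix local, and changes the transcript only by a bijection. Hence it suffices to consider local matrices.

\subsection{Linear Protocols for Omniscience}

Given a matrix $A$ with row space $W$, define
\[
N=\ker A,\qquad N_j=\{x\in N: x_e=0\text{ for all }e\in\cI_j\}=(U_j+W)^\perp .
\]
At the end of the protocol, two message vectors look the same to client $j$ exactly when their difference lies in $N_j$. Thus every client can recover $X$ if and only if
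\begin{equation}\label{eq:omni}
N_j=\{0\}\ \text{ for all } j,\qquad\text{or equivalently,}\qquad U_j+W=\F^m\ \text{ for all } j.
\end{equation}

\begin{definition}
A \emph{$\tau$-exchange} for $H$ is a local matrix that satisfies \eqref{eq:omni} and has rank at most $m-\tau$.
\end{definition}

We will twice use the following standard fact.

\begin{lemma}\label{lem:avoid}
A finite-dimensional vector space over a field with $q$ elements is not the union of $q$ or fewer proper subspaces.
\end{lemma}
\begin{proof}
In dimension $d\geq1$, such a union has at most $1+q(q^{d-1}-1)<q^d$ elements. In dimension $0$ there are no proper subspaces.
\end{proof}

\section{Generating Secret Keys with Fewest Transmissions}\label{sec:main}

Our goal in this section is the following result, stated in \cite[Theorem 11]{CH} for $|\F|>n$.

\begin{theorem}\label{thm:main}
Let $n\geq2$, $\tau\geq1$ and $|\F|\geq n-1$. Then
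\[
\SL^{(\tau)}(H)=\varrho_\tau(H)-\tau .
\]
In particular, one side is infinite if and only if the other is.
\end{theorem}

\subsection{Proof of the Upper Bound}

We use connectivity only through the following count.

\begin{lemma}\label{lem:partition}
If $H$ is inherently $\tau$-connected, then
\begin{equation}\label{eq:partition}
\sum_{\cS\in\sP}\bigl(|\cI_\cS|-\tau\bigr)\geq m-\tau\qquad\text{for every partition $\sP$ of $[n]$.}
\end{equation}
\end{lemma}
\begin{proof}
Order the clients so that each part is an interval, and let $G_e$ be the increasing path through $e$. If $e$ meets $r$ parts, then $r-1$ edges of $G_e$ join different parts. The induced multigraph thus has $\sum_{\cS\in\sP}|\cI_\cS|-m$ such edges. Each of its $\tau$ edge-disjoint spanning trees uses at least $|\sP|-1$ of them.
\end{proof}

The next lemma is the heart of the proof. It is convenient to work first over a large field.

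\begin{lemma}\label{lem:greedy}
If \eqref{eq:partition} holds, then $H$ has a $\tau$-exchange with $m-\tau$ rows over any finite field $\K$ with $|\K|\geq2^n$.
\end{lemma}
\begin{proof}
All spaces in this proof are over $\K$. We choose rows $a_1,a_2,\dots$ in turn. The knowledge of a set $\cS$ of clients after $s$ rounds is
\[
K_s(\cS)=U_\cS+\langle a_1,\dots,a_s\rangle ,
\]
and we write $K_s(i)$ for $K_s(\{i\})$. We maintain the invariant
\begin{equation}\label{eq:inv}
\dim K_s(i)\geq s+\tau\qquad\text{for every client } i.
\end{equation}
For $s=0$, apply \eqref{eq:partition} to $\{i\}$ and its complement. The complement contributes at most $m-\tau$, so $|\cI_i|\geq\tau$.

As long as some client $j$ has $\dim K_s(j)>s+\tau$, let one such client send a row
\begin{equation}\label{eq:generic}
a_{s+1}\in U_j\quad\text{lying outside every $K_s(\cS)$ that does not contain $U_j$.}
\end{equation}
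There are $2^n$ sets $\cS$, so Lemma \ref{lem:avoid} provides such a row. Each client $i$ either gains a dimension, or already has $K_s(i)\supseteq K_s(j)$. In both cases \eqref{eq:inv} holds for $s+1$. Since dimensions are at most $m$, the process stops after some number $t\leq m-\tau$ of rounds, with $\dim K_t(i)=t+\tau$ for all $i$.

Now partition the clients according to the space $K_t(i)$, and call this partition $\sP$. Fix a part $\cS$, and let $t_\cS$ be the number of rows sent by its members. Their common space is $K_t(\cS)$. If $j\notin\cS$, then $U_j\not\subseteq K_t(\cS)$, since otherwise $K_t(j)\subseteq K_t(\cS)$ and these spaces of equal dimension would coincide. Hence $U_j\not\subseteq K_s(\cS)$ for all $s\leq t$. By \eqref{eq:generic}, every row sent from outside $\cS$ increased the dimension of the knowledge of $\cS$ by one. Rows sent from inside $\cS$ did not change it. Therefore
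\begin{equation}\label{eq:count}
t+\tau=\dim K_t(\cS)=|\cI_\cS|+(t-t_\cS),\qquad\text{that is,}\qquad t_\cS=|\cI_\cS|-\tau .
\end{equation}
Summing over $\cS\in\sP$ and using \eqref{eq:partition} gives $t\geq m-\tau$. Thus $t=m-\tau$, and every $K_t(i)$ has dimension $m$.
\end{proof}

Once all of the rows are known, they can be moved into $\F$ one at a time.

\begin{lemma}\label{lem:descent}
If \eqref{eq:partition} holds and $|\F|\geq n-1$, then $H$ has a $\tau$-exchange with $m-\tau$ rows over $\F$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:greedy} over the extension $\K$ of $\F$ of degree $n$, and continue to take spans over $\K$. Consider one row $a\in U_j$, and let $Y_i$ be the span of $U_i$ and the other rows. Since $Y_i+\langle a\rangle=\K^m$, each $Y_i$ is either $\K^m$ or a hyperplane missing $a$. Also $Y_j=\K^m$, so at most $n-1$ hyperplanes occur.

Each of these hyperplanes misses some unit vector of $U_j$, and so meets $U_j\cap\F^m$ in a proper $\F$-subspace. By Lemma \ref{lem:avoid}, some $a'\in U_j\cap\F^m$ avoids them all. Replacing $a$ by $a'$ preserves locality and omniscience. After every row has been treated, the matrix has entries in $\F$. It satisfies \eqref{eq:omni} over $\F$ because rank is unchanged by field extension.
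\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
We may assume $\varrho_\tau(H)<\infty$. By ignoring the messages outside a smallest inherently $\tau$-connected edge set, we may further assume that $H$ is inherently $\tau$-connected and $m=\varrho_\tau(H)$. Lemmas \ref{lem:partition} and \ref{lem:descent} give a local matrix $A$ with $m-\tau$ rows that lets every client recover $X$. Choose a matrix $C$ with $\tau$ rows that are linearly independent modulo the row space of $A$. Every client can compute $CX$, which is uniform on $\F^\tau$ and independent of $AX$.
\end{proof}

\subsection{Proof of the Lower Bound}

This direction holds over every finite field. We first show that a protocol which generates keys contains an exchange.

\begin{lemma}\label{lem:restrict}
Suppose a local matrix $A$ generates $\tau$ SKs. Then there is a set $\cE'\subseteq\cE$ of size $\rank A+\tau$ such that the columns of $A$ indexed by $\cE'$ form a $\tau$-exchange for $([n],\cE')$.
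\end{lemma}
\begin{proof}
Every $x\in\F^m$ has positive probability, so all clients compute the same key $\mathsf{k}(x)$ when $X=x$. Since client $j$ computes it, $\mathsf{k}$ is invariant under translation by $N_j$. It is therefore constant on the cosets of $D=N_1+\dots+N_n\subseteq N$. Conditioned on $AX=0$, the key still takes all $|\F|^\tau$ values, so $\dim N-\dim D\geq\tau$.

Choose a subspace $D'\supseteq D$ of dimension $\dim N-\tau$. Extend a basis of $D'$ to a basis of $\F^m$ by unit vectors, and let $\cE'$ be the set of their indices. Then $|\cE'|=m-\dim N+\tau=\rank A+\tau$. The submatrix on these columns is local and has rank at most $|\cE'|-\tau$. It satisfies \eqref{eq:omni}, because no nonzero vector supported on $\cE'$ lies in $D'$, and $D'$ contains every $N_j$.
\end{proof}

It remains to find the trees.

\begin{lemma}\label{lem:trees}
If $H$ has a $\tau$-exchange, then $H$ is inherently $\tau$-connected.
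\end{lemma}
\begin{proof}
Let $A$ be the exchange, and let $G$ be an induced multigraph, made up of the graphs $G_e$. Consider vectors $x^1,\dots,x^n\in N$, with $x^n=0$, subject to one equation for each edge of $G$:
\begin{equation}\label{eq:glue}
x^i_e=x^j_e\qquad\text{whenever $\{i,j\}$ is an edge of $G_e$.}
\end{equation}
We claim that all of these vectors vanish. Since $G_e$ is connected, the entries $x^j_e$ with $j\in e$ have a common value $x_e$. The resulting vector $x$ agrees with $x^j$ on $\cI_j$ for each $j$. Every row $a$ of $A$ lies in some $U_j$, and so $ax=ax^j=0$. Thus $x\in N$, and $x-x^j\in N_j=\{0\}$ for each $j$. It follows that $x^j=x=x^n=0$, as claimed.

Since $\rank A\leq m-\tau$, there are linearly independent $b^1,\dots,b^\tau\in N$. Substitute $x^j=\sum_{\ell}y_{j\ell}\,b^\ell$, with $y_{n\ell}=0$. Then \eqref{eq:glue} reads
\[
\sum_{\ell=1}^{\tau}b^\ell_e\,(y_{i\ell}-y_{j\ell})=0 .
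\]
The coefficient matrix of this system is $[\,\Lambda_1B\mid\cdots\mid\Lambda_\tau B\,]$. Here $B$ is the signed edge--vertex incidence matrix of $G$ with column $n$ deleted, and $\Lambda_\ell$ is diagonal, with entry $b^\ell_e$ at each edge of $G_e$. By the claim, its $\tau(n-1)$ columns are independent, so some $\tau(n-1)$ of its rows form a nonsingular matrix.

The Laplace expansion of this determinant along the $\tau$ column blocks has a nonzero term. That is, there are disjoint sets $R_1,\dots,R_\tau$ of $n-1$ edges each such that the rows of $\Lambda_\ell B$ indexed by $R_\ell$ are independent. The same rows of $B$ are then independent. The rows of $B$ along any cycle, including a pair of parallel edges, are dependent. Hence each $R_\ell$ is a forest with $n-1$ edges, which is a spanning tree.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Suppose a local matrix with $t$ rows generates $\tau$ SKs. Lemma \ref{lem:restrict} gives a set $\cE'$ of at most $t+\tau$ edges such that $([n],\cE')$ has a $\tau$-exchange. By Lemma \ref{lem:trees}, this hypergraph is inherently $\tau$-connected. Thus $\varrho_\tau(H)\leq t+\tau$.
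\end{proof}

\section{Recovering the Other Characterizations}\label{sec:cons}

The proof of Theorem \ref{thm:main} is complete. We now derive the related statements in \cite{CH}, which involve the omniscience ILP and protocols that need not be linear. The value of that ILP, denoted $\Mstar(H)$, is the minimum of $\sum_j t_j$ over integers $t_1,\dots,t_n$ satisfying
\begin{equation}\label{eq:ilp}
\sum_{j\notin\cS}t_j\geq m-|\cI_\cS|\qquad\text{for all }\emptyset\neq\cS\subsetneq[n].
\end{equation}

\begin{corollary}\label{cor:equiv}
Under the hypotheses of Theorem \ref{thm:main}, the following are equivalent:
\begin{enumerate}
\item[(a)] $H$ is inherently $\tau$-connected;
\item[(b)] condition \eqref{eq:partition} holds;
\item[(c)] $H$ has a $\tau$-exchange over $\F$ with $m-\tau$ rows;
\item[(d)] $\Mstar(H)\leq m-\tau$;
\item[(e)] some protocol, linear or not, generates $\tau$ SKs.
\end{enumerate}
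\end{corollary}
\begin{proof}
Lemmas \ref{lem:partition}, \ref{lem:descent} and \ref{lem:trees} give (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a), and Theorem \ref{thm:main} gives (a)$\Rightarrow$(e).

Given (c), let $t_j$ count the rows sent by client $j$. For nonempty $\cS$, the space $U_\cS$ and the rows sent from outside $\cS$ span $\F^m$. This proves \eqref{eq:ilp}, and hence (d). Given (d), increase $t_1$ in an optimal solution until $\sum_jt_j=m-\tau$. Then \eqref{eq:ilp} reads $|\cI_\cS|-\tau\geq\sum_{j\in\cS}t_j$. Summing over a partition with at least two parts gives (b), the one-part case being an identity.

The implication (e)$\Rightarrow$(b) is the partition bound of \cite{CN}, and we include the usual argument. Let $\mathsf{H}$ denote entropy and $I$ mutual information, both to base $|\F|$. Let $Z_\cS=(X_e)_{e\in\cI_\cS}$, fix a partition $\sP$, and set
\[
\Delta(Y)=\sum_{\cS\in\sP}\mathsf{H}(Z_\cS\mid Y)-\mathsf{H}(X\mid Y)\geq0 .
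\]
Appending a function $T$ of $X$ to $Y$ lowers $\Delta$ by $\sum_{\cS\in\sP} I(Z_\cS;T\mid Y)-\mathsf{H}(T\mid Y)$. This amount is nonnegative if some part can compute $T$ given $Y$. It equals $(|\sP|-1)\mathsf{H}(T\mid Y)$ if every part can. Starting from constant $Y$, append the transmissions in order and then the key. We obtain $\sum_{\cS\in\sP}|\cI_\cS|-m\geq\tau(|\sP|-1)$, which is (b).
\end{proof}

\begin{remark}
In \cite{CH}, a network is called $\tau$-critical if $\Mstar=m-\tau$ and deleting any one message leaves $\Mstar$ unchanged. Deletion only relaxes \eqref{eq:ilp}. By (a)$\Leftrightarrow$(d), criticality therefore means that the edge set is inherently $\tau$-connected and minimal with this property. So whenever some protocol generates $\tau$ SKs, a smallest $\tau$-critical subfamily has $\varrho_\tau(H)$ messages, and its ILP value is $\varrho_\tau(H)-\tau=\SL^{(\tau)}(H)$. This is \cite[Theorems 5 and 7]{CH}.
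\end{remark}

\begin{remark}
When every hyperedge has two vertices, (a)$\Leftrightarrow$(b) is the theorem of Nash-Williams and Tutte, which is thus a by-product of the argument.
\end{remark}

The hardness result \cite[Theorem 3]{CH} follows by the reduction given there.

\begin{corollary}
Computing $\SL^{(1)}(H)$, given $H$ and a field with $|\F|>n$, is \textsf{NP}-hard.
\end{corollary}
\begin{proof}
Take an instance of \textsc{Set Cover} with a nonempty ground set. Create a client for each element, and a message for each set, held by the elements of that set. Add one more client that holds all messages, and let $|\F|$ be the least power of $2$ exceeding $n$. A collection of messages is inherently $1$-connected exactly when the corresponding sets form a cover. By Theorem \ref{thm:main}, the minimum size of a cover is $\SL^{(1)}(H)+1$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

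We have derived the Courtade--Halford formula from elementary linear algebra, for $n\geq2$ clients and fields with at least $n-1$ elements. The count \eqref{eq:count} does the work previously done by rate optimization and a coding theorem, and the system \eqref{eq:glue} does the work of the tree-packing theorem.

The formula concerns transmissions that are linear over the message field. Examples in \cite{CH} show that splitting messages into smaller pieces can save arbitrarily many transmissions, and our argument does not determine the optimum over all protocols.

\end{document}
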